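# Which Decision Functions Admit Useful SHAP Explanations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc explanations are intended for models that are too complex to be understood directly. Günther et al. (2025) conjectured that they can be useful everywhere only if the model is simple, and proved a version of this for function classes. We prove the conjecture for individual functions in the case of SHAP. Consider discrete features with an arbitrary, slightly noisy distribution. If the explanation changes visibly whenever a change in one feature flips the decision, then the classifier is *exactly* a decision tree whose depth is independent of the number of features. In particular, if the $k$ largest SHAP values settle every decision with a constant margin, the depth is polynomial in $k$. Converse results show that shallow trees are the right class, and that our statement is as strong as the sensitivity conjecture. For arbitrary features and distributions, every bounded model agrees with a simple model up to the SHAP values that a top-$k$ plot leaves out. We determine the interaction order needed for this up to logarithmic factors.

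## 1 Introduction

When a model rejects a loan application, the applicant is often shown a SHAP plot (Lundberg and Lee, 2017). It displays a few features and their contributions, and merges all others into one bar. The appeal of this procedure is that it seems to put no constraint on the model. Günther et al. (2025) question this appeal. In our words, they propose the following.

> **Informal Conjecture.** If the local post-hoc explanations of a model are useful at every data point, then the model itself is simple.

Their theorems concern the prior knowledge of the recipient. For example, if the recipient only knows that the model is some decision tree, finitely many SHAP explanations exclude no behavior on a random sample. This holds for a stump as much as for a very deep tree, and the authors explicitly set aside the complexity of an individual function. So the literal question remains open: can a complex model have good SHAP explanations everywhere? We show that it cannot.

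**Defining useful explanations.** We use two requirements, neither of which refers to a function class. Explanations are *contrastive* if two people who differ in one feature and get opposite decisions also get visibly different explanations. They are *concise* if the SHAP values outside the $k$ largest are too small, in total, to overturn the decision. The $k$ displayed features may change arbitrarily from one person to the next.

**Main results.** None of the following bounds involves the number of features.

1. On discrete features with a slightly noisy distribution, contrastive or concise explanations force the classifier to be exactly a shallow decision tree (Thm. 5.1). Conversely, on independent features, every shallow tree is the sign of a score with contrastive explanations (Thm. 5.2).
2. For any distribution and any of the usual value functions, a single simple function approximates the model wherever its SHAP values are concentrated on $k$ features. On most of the data, it can be replaced by a generalized additive model of order $\tilde O(k(1+\mathrm{TC}))$, where TC is the total correlation of the features (Thm. 6.1). This is optimal up to logarithmic factors in $k$ (Thm. 6.2).
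3. On independent discrete features, a bounded number of explanations suffices to learn the model, up to the average size of the SHAP values outside the $k$ largest (Thm. 7.1).

**Consequences.** By Result 1, requiring concise SHAP explanations for everybody restricts the classifier to shallow trees, whatever architecture implements it. By Result 2, any complex behavior of a model must show up in the part of the plot that is not displayed. The size of that part is therefore evidence about the model, and the recipient can use it without knowing the model class.

## 2 Related work

Günther et al. (2025) is the closest work. Günther et al. (2026) propose to make explanations informative by adding stability guarantees. Bilodeau et al. (2024) show that attributions cannot identify local behavior over rich function classes. Bressan et al. (2024) study when concepts can be approximated by shallow trees. Our contrastiveness is a quantitative, local relative of the consistency property of Dasgupta et al. (2022).

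Several papers derive properties of SHAP from properties of the model. These include its additive decomposition (Bordt and von Luxburg, 2023), its Lipschitz constant (Khan et al., 2022), and its Fourier spectrum (Morales, 2025; arXiv:2612.40833). In the opposite direction, Bhattacharjee et al. (2025) show that a feature can be discarded if its SHAP value vanishes on the product of the marginal supports. That result concerns one fixed feature. In our setting, the small SHAP values need not vanish and may belong to different features at different points.

For sufficient reasons, an analogue of Result 1 is classical: short certificates give shallow trees. Blanc et al. (2021) apply an average-case version of this to explanations. A certificate constrains the model on a whole subcube by definition, whereas a SHAP vector comes with no such guarantee.

Our proofs use the integral formula of Owen (1972) and standard Fourier analysis (O'Donnell, 2014). The step from low sensitivity to shallow trees is due to Huang (2019), Nisan and Szegedy (1994), and Midrijanis (2004). Theorem 7.1 adapts the argument of Friedgut (1998). The link to the conjecture is provided by pointwise bounds on how much a SHAP vector can react to all features together (Lemmas A.1 and B.1).

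## 3 Notation and setup

### 3.1 General setup

The data space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d\subseteq\mathbb R^d$, with distribution $P$. We write $x^{(j)}$ for a feature, $x^{(J)}$ for a group of features, and $\bar J=[d]\setminus J$. A model is a measurable score $f:\mathcal X\to[-1,1]$. Its classifier is $c_f=\operatorname{sign}f$, with $\operatorname{sign}0=1$. The norm $\|\cdot\|$ on vectors is Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Two points are *neighbors* if they differ in one feature. We use three notions of simplicity.

- The *sensitivity* $s(c)$ of a classifier is the maximum, over $x$, of the number of features in which $x$ has a neighbor with the other label.
- A *generalized additive model (GAM) of order $r$* is a sum of functions of at most $r$ features each.
- On finite $\mathcal X$, a *decision tree of depth $D$* reads at most $D$ features, adaptively. Its sensitivity is at most $D$. Using threshold splits multiplies the depth by at most $\max_j\lceil\log_2|\mathcal X_j|\rceil$.

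The *total correlation* $\mathrm{TC}(P)$ is the Kullback–Leibler divergence of $P$ from the product of its marginals. Equivalently, it is the minimum of $\mathrm{KL}(P\|\nu)$ over product distributions $\nu$.

On finite $\mathcal X$, we call $P$ **$\alpha$-noisy** if it is a mixture of product distributions, each of which gives probability at least $\alpha$ to every value of every feature. This permits strong dependence. For example, draw a point from *any* distribution and replace each feature independently, with probability $\theta$, by a uniform value. The result is $\alpha$-noisy with $\alpha=\theta/\max_j|\mathcal X_j|$.

### 3.2 SHAP explanations

A *value function* for $f$ is a measurable function $v(J,x)\in[-1,1]$ that depends on $x$ only through $x^{(J)}$ and satisfies $v([d],x)=f(x)$. This covers observational and baseline SHAP. Unless stated otherwise, we use the interventional value function $v(J,x)=\mathbb E_{Z\sim P}f(x^{(J)},Z^{(\bar J)})$. The explanation $\Phi(x)\in\mathbb R^d$ has entries

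$$\Phi_j(x)=\sum_{J\subseteq[d]\setminus j}\frac{|J|!\,(d-|J|-1)!}{d!}\big(v(J\cup j,x)-v(J,x)\big).$$

They satisfy $|\Phi_j|\le2$ and $f(x)=v_\emptyset+\sum_j\Phi_j(x)$, where $v_\emptyset=v(\emptyset,x)$ is a constant.

## 4 Useful explanations

### 4.1 Definition of contrastive and concise explanations

The explanations of $f$ are **$\Delta$-contrastive** if

$$\|\Phi(x)-\Phi(y)\|\ge\Delta\quad\text{for all neighbors }x,y\text{ with }c_f(x)\ne c_f(y).$$

This is necessary for any reader to recover the decision from an explanation known up to an error of $\Delta/2$.

For $a\in\mathbb R^d$, let $\rho_k(a)=\min_{|K|\le k}\sum_{j\notin K}|a_j|$. The **remainder** $R_k(x)=\rho_k(\Phi(x))$ is the total size of the SHAP values that a top-$k$ plot does not display. For $\gamma>0$, the explanations are **$(k,\gamma)$-concise** if

$$|f(x)|\ge R_k(x)+\gamma\quad\text{for all }x\in\mathcal X.$$

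### 4.2 First examples

**Few features versus many.** If $f$ depends on $k$ features, then $R_k=0$. For the parity of $d\ge k$ uniform signs, every SHAP value equals $f(x)/d$. Hence the best parameters are $\Delta=2/\sqrt d$ and $\gamma=k/d$.

**Conciseness alone does not imply simplicity.** For other attribution methods, our conclusions are false. Let $b:\{\pm1\}^d\to\{\pm1\}$ be arbitrary, and on $[-1,1]^d$ set

$$f(x)=b(\operatorname{sign}x)\cdot\min\{1,M\min_j|x^{(j)}|\}.$$

This equals $b(\operatorname{sign}x)$ outside a fraction $d/M$ of the cube. For almost every $x$, the function locally depends on the same single feature along the whole ray from $0$ to $x$. So integrated gradients with baseline $0$ (Sundararajan et al., 2017) has one nonzero entry, equal to $f(x)$. A proof of the conjecture for SHAP must therefore use more than the fact that the attributions add up to the prediction.

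## 5 Explanations that are useful at every point

In this section, $\mathcal X$ is finite. This includes models that bin their continuous features.

### 5.1 Useful explanations force a shallow tree

**Theorem 5.1 (Only shallow trees have useful SHAP explanations everywhere).** *Let $P$ be $\alpha$-noisy and let $f:\mathcal X\to[-1,1]$ be arbitrary.*

1. *If the explanations of $f$ are $\Delta$-contrastive, with $0<\Delta\le2$, then*
$$s(c_f)\le s:=\frac{64}{\alpha\Delta^2}\ln^2\frac{4\pi}{\Delta}.$$
*Moreover, $c_f$ is equal to a GAM of order at most $s^2$ and to a decision tree of depth at most $2s^6$.*
2. *If the explanations are $(k,\gamma)$-concise, then they are $\gamma\sqrt{2/k}$-contrastive. The conclusions of Part 1 then hold with*
$$s=\frac{32k}{\alpha\gamma^2}\ln^2\frac{9\sqrt k}{\gamma}.$$

**Proof sketch** (full proof in Appendix B.1). SHAP is an integral over the probability $p$ of keeping a feature. The range $p>1-t$ contributes at most $\pi\sqrt t$ in norm. On the remaining range, the reaction of entry $i$ to a change in feature $j$ is an inner product of $f$ with a function of these two features. By Bessel's inequality, the squares of all reactions sum to at most $4\ln^2(1/t)/\alpha$. Each feature that can flip the decision uses up $\Delta^2/4$ of this budget. This bounds the sensitivity, and Huang's theorem leads to the tree. ∎

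Read in reverse, the theorem gives a failure that every complex classifier must exhibit. Suppose the classifier needs a deep tree. Then, for every bounded score that implements it, there are two neighbors with opposite decisions and nearly identical explanations.

### 5.2 Shallow trees are the right class

For $z\in\{\pm1\}^k$, write $\chi(z)=z^{(1)}\cdots z^{(k)}$.

**Theorem 5.2 (Every shallow tree can be given contrastive explanations).** *Let $c:\mathcal X\to\{\pm1\}$ have sensitivity at most $s\in\mathbb N$.*

1. *If the features are independent, there is a score $f$ with $c_f=c$ whose explanations are $1/(2s+1)$-contrastive.*
2. *Let $P$ be arbitrary, and add $k=4s$ independent uniform signs $z$ as features. There is a score with $c_f(z,y)=c(y)$ whose explanations are $1/(16\sqrt s)$-contrastive.*
3. *In the setting of Part 2, the explanations of $\chi(z)c(y)$ are $(k,1/2)$-concise.*

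**Proof sketch** (full proof in Appendix B.2). In Part 1, we choose a score whose SHAP values essentially indicate the sensitive features of $c$. In Parts 2 and 3, multiplication by $\chi$ moves the attribution onto the added features. ∎

For independent features and fixed $\alpha$, this gives a characterization: a classifier admits contrastive explanations if and only if it is a shallow tree, with $1/\Delta$ and the depth polynomially related.

The converse has two further consequences. First, Huang's theorem cannot be avoided. By Part 1, any depth bound that is polynomial in $1/\Delta$ implies a bound that is polynomial in the sensitivity, and the latter is the sensitivity conjecture.

Second, the sensitivity and the GAM order in Theorem 5.1 have the optimal dependence on $\Delta$ and $k$, up to logarithms. To see this, apply Parts 2 and 3 to the AND of $s$ disjoint ORs of $s$ bits. This function has sensitivity $s$ and order $s^2$.

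**Proposition 5.3 (Noise and the words "every point" are both needed).**

1. *For $\alpha\le1/2$, there is a $\pm1$-valued model under an $\alpha$-noisy distribution with $(2/e)$-contrastive explanations and sensitivity $\lfloor1/\alpha\rfloor$.*
2. *Let $w\ge3$ be an integer, $\delta\in(0,1)$ and $k=\lceil8w/\delta\rceil$. There is a $\pm1$-valued model on uniform bits with $P(R_k>1/2)\le\delta$ that differs from every tree of depth $2^{w-3}$ with probability more than $1/5$.*

The proof is in Appendix B.3. By Part 2, allowing a small fraction of exceptions can make the depth exponential in $k$.

## 6 Explanations that are useful at some points

We now drop all assumptions on the features, the distribution and the explanations. In particular, the following theorem covers continuous features and trees of unbounded depth.

**Theorem 6.1 (Every model is simple up to its remainder).** *Consider any $\mathcal X$, $P$ and $f$, and any value function. Let $k\ge1$, $\varepsilon,\delta\in(0,1)$ and $\ell=\ln(2k/\varepsilon)$.*

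1. *There are functions $G,G_1,\dots,G_d:\mathcal X\to[-1,1]$, where $G_j$ does not use feature $j$, such that for every $x$,*
$$|f(x)-G(x)|\le R_k(x)+\varepsilon\qquad\text{and}\qquad\sum_{j=1}^d\big(G(x)-G_j(x)\big)^2=O(k\ell^2).$$
2. *If $\mathrm{TC}(P)<\infty$, there is a GAM $g$ of order*
$$r=O\!\left(\frac{k\ell^2}{\varepsilon^2}\Big(\frac{1+\mathrm{TC}(P)}{\delta}+\ln\frac1\varepsilon\Big)\right)$$
*such that $P\big(|f-g|>R_k+2\varepsilon\big)\le\delta$.*

**Proof sketch** (full proof in Appendix C.1). Up to the remainder, the prediction is a $\sqrt{2k}$-Lipschitz function of the SHAP vector. The SHAP vector, in turn, can be approximated after a small random fraction of the features has been hidden. Averaging over the hidden set gives $G$. An interaction survives only if none of its features is hidden, so high orders are damped exponentially. ∎

Part 1 bounds the sum of the leave-one-feature-out importances, $\sum_j\mathbb E\operatorname{Var}(G(X)\mid X^{([d]\setminus j)})$, by $O(k\ell^2)$ under every distribution of $X$. For the parity of uniform signs, this sum is $d$. Both parts compare $f(x)$ with the remainder at the same point $x$. They therefore remain valid if a provider manipulates the model away from the data.

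The dependence on total correlation cannot be removed.

**Theorem 6.2 (The order $k(1+\mathrm{TC})$ is optimal).** *Let $\eta\in(0,1]$, $k\ge200/\eta$ and $\tau\ge0$. There are a dimension $d$, a distribution $P$ with positive density on $[-1,1]^d$, and a model $f$ with the following properties. We have $\mathrm{TC}(P)\le\tau$ and $R_k\le\eta$ everywhere, and every GAM $g$ with $P(|f-g|\ge1)<1/5$ has order*

$$\Omega\!\left(\frac{\eta k(1+\tau)}{\ln k}\right).$$

**Proof sketch** (full proof in Appendix C.2). We concentrate the data on an error-correcting code and label the codewords arbitrarily. The gaps between codewords allow a slow interpolation of the labels. Multiplying by a parity makes the remainder small. ∎

Taking $\eta=1/2$, $\varepsilon=1/5$ and $\delta=1/10$, the two theorems match up to a factor of $O(\ln^3k)$.

## 7 Multiple explanations

Günther et al. (2025, Section 10.1) ask what many explanations can rule out with high probability, as opposed to certainty. Theorem 6.1 gives one answer. Suppose that $m$ independently sampled explanations all have remainder at most $\eta$. If $P(R_k>\eta)>\delta$, this has probability at most $e^{-\delta m}$. So with confidence $1-e^{-\delta m}$, the model is within $\eta+2\varepsilon$ of a GAM of order $r$ on a fraction $1-2\delta$ of the data.

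On continuous features, no fixed number of predictions can certify this. Cut the first feature into $n$ equally likely intervals and give each a random sign $\sigma(x^{(1)})$. Compare the additive model $\sigma$ with $\sigma b$, where $b$ is any $\pm1$-valued function of the other features. Unless two sample points share an interval, both models produce independent fair labels. They become indistinguishable as $n\to\infty$.

On discrete features, explanations even allow the recipient to learn the model.

**Theorem 7.1 (Boundedly many explanations reveal the model up to its remainder).** *Let the features be independent, with every value having probability at least $\alpha$. Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm with the following guarantee for every model $f$. Given*

$$m=\big(2/(\alpha\delta)\big)^{O(k^2/\varepsilon^4)}$$

*independent triples $(X,f(X),\Phi(X))$, it outputs a function $\hat f$ of at most $\delta^{-1}(2/\alpha)^{O(k/\varepsilon^2)}$ features. With probability at least $1-\delta$,*

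$$\mathbb E|f(X)-\hat f(X)|\le\mathbb E R_k(X)+\varepsilon.$$

**Proof sketch** (full proof in Appendix D). We keep the features with the largest mean absolute SHAP values and fit a GAM on them. By hypercontractivity, its explanations are close to those of $f$. We then read the prediction off these explanations. ∎

Predictions alone admit no bound that is independent of $d$. The models $x^{(j)}$ on uniform signs have $R_1=0$, but learning them to an error below $1/2$ identifies $j$. This takes $\Omega(\log d)$ binary labels.

## 8 Discussion and outlook

**The scope of the results.** For SHAP, the informal conjecture holds for each individual function. Usefulness at every point gives an exact decision tree, and usefulness at some points gives a simple approximation there. Section 4.2 shows that this depends on the explanation algorithm.

**Remainders in practice.** The results suggest reporting $R_k(x)$ with every truncated SHAP plot. It is the sum of the *absolute* omitted values. The signed sum that is usually displayed does not satisfy the hypotheses of our theorems.

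**Future research.** We do not know the optimal exponent for the depth in Theorem 5.1, or whether the logarithms are needed. An exact structure theorem for features with arbitrarily rare values is also open. By Proposition 5.3, it would have to go beyond shallow trees.

**Limitations.** Our bounds are structural, and their constants are too large to constrain models with a few dozen features. All tolerances are relative to the range of the score. Contrastiveness and conciseness are two specific meanings of usefulness. A reader who inspects all $d$ values at unlimited precision is not covered.

## References

- Bhattacharjee, R., Frohnapfel, K., von Luxburg, U. (2025). How to safely discard features based on aggregate SHAP values. COLT.
- Bilodeau, B., Jaques, N., Koh, P. W., Kim, B. (2024). Impossibility theorems for feature attribution. PNAS 121.
- Blanc, G., Lange, J., Tan, L.-Y. (2021). Provably efficient, succinct, and precise explanations. NeurIPS.
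- Bordt, S., von Luxburg, U. (2023). From Shapley values to generalized additive models and back. AISTATS.
- Bressan, M., et al. (2024). A theory of interpretable approximations. COLT.
- Dasgupta, S., Frost, N., Moshkovitz, M. (2022). Framework for evaluating faithfulness of local explanations. ICML.
- Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. Combinatorica 18.
- Günther, E., Szabados, B., Bhattacharjee, R., Bordt, S., von Luxburg, U. (2025). When are local post-hoc explanations informative? arXiv:2508.11441.
- Günther, E., Szabados, B., Meding, K., König, G., Bordt, S., von Luxburg, U. (2026). We need explanation cards to connect explanation algorithms to the real world. arXiv:2606.16786.
- Hart, S., Mas-Colell, A. (1989). Potential, value, and consistency. Econometrica 57.
- Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. Annals of Mathematics 190.
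- Khan, Z., et al. (2022). Analyzing explainer robustness via probabilistic Lipschitzness of prediction functions. arXiv:2206.12481.
- Lundberg, S., Lee, S.-I. (2017). A unified approach to interpreting model predictions. NeurIPS.
- Midrijanis, G. (2004). Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168.
- Morales, R. (2025). SHAP values through general Fourier representations: theory and applications. arXiv:2511.00185.
- Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. Computational Complexity 4.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Owen, G. (1972). Multilinear extensions of games. Management Science 18.
- Sundararajan, M., Taly, A., Yan, Q. (2017). Axiomatic attribution for deep networks. ICML.
- *A spectral theory of explanations: connecting SHAP values with formal explanations*. arXiv:2612.40833.

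# Appendix: mathematical details and proofs

## A Lemmas about Shapley values

For a game $v:2^{[d]}\to[-1,1]$, let $F_v(q)=\mathbb E\,v(S)$, where $S$ contains each $j$ independently with probability $q_j$. This function is multilinear. A scalar argument $p$ means evaluation at $(p,\dots,p)$, after taking any partial derivatives. Owen (1972) shows that the Shapley value is $\Phi(v)=\int_0^1\nabla F_v(p)\,dp$. For $t\in(0,1)$ and $T\subseteq[d]$, define

$$\Phi^t(v)=\int_0^{1-t}\nabla F_v(p)\,dp,\qquad v_T(S)=v(S\cap T).$$

For the game $v(\cdot,x)$, we write $F_x$ and $\Phi^t(x)$.

We also use the Hoeffding decomposition $h=\sum_Ah_A$ under a product distribution (O'Donnell, 2014, Section 8.3). The component $h_A$ depends only on $x^{(A)}$ and has mean zero in each of these features. The components are orthogonal, and $h_A=0$ if $h$ ignores a feature in $A$. If $P$ is a product distribution, then $v(J,\cdot)=\sum_{A\subseteq J}f_A$, so

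$$\Phi_j=\sum_{A\ni j}\frac{f_A}{|A|},\qquad\mathbb E\|\Phi\|^2=\sum_{A\neq\emptyset}\frac{\|f_A\|_2^2}{|A|}.\tag{1}$$

**Lemma A.1 (Shapley values survive the removal of players).** *Let $\Lambda=\sqrt2\ln(1/t)+\pi$. Every game with values in $[-1,1]$ satisfies:*

1. $\|\Phi(v)-\Phi^t(v)\|\le\pi\sqrt t$.
2. $\sum_j\|\Phi^t(v)-\Phi^t(v_{[d]\setminus j})\|^2\le\Lambda^2$.
3. *If $T$ omits each player independently with probability $t$, then $\mathbb E\|\Phi^t(v_T)-\Phi(v)\|\le\sqrt t\,(\Lambda+\sqrt2\pi)$.*

*Proof.* Let $S$ contain each player with probability $p$. The functions $\prod_{j\in A}(\mathbf 1_{j\in S}-p)/\sqrt{p(1-p)}$ are orthonormal, and the corresponding coefficients of $v$ are $(p(1-p))^{|A|/2}\partial_AF_v(p)$. Parseval's identity gives

$$\sum_A(p(1-p))^{|A|}\big(\partial_AF_v(p)\big)^2\le1.\tag{2}$$

In particular, $\|\nabla F_v(p)\|\le(p(1-p))^{-1/2}$. The integral of this bound over $[1-t,1]$ is $2\arcsin\sqrt t\le\pi\sqrt t$. This proves Part 1.

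Removing player $j$ sets $q_j=0$. Hence $\partial_iF_v(p)-\partial_iF_{v_{[d]\setminus j}}(p)$ equals $p\,\partial_i\partial_jF_v(p)$ for $i\ne j$ and $\partial_jF_v(p)$ for $i=j$. By (2), the matrix with these entries has Frobenius norm at most $\sqrt2/(1-p)+(p(1-p))^{-1/2}$. Integrating over $[0,1-t]$ proves Part 2.

For Part 3, write $W(T)=\Phi^t(v_T)$. Since $\mathbb E F_{v_T}(q)=F_v((1-t)q)$, a substitution gives $\mathbb EW=\Phi^{2t-t^2}(v)$. By Part 1, this is within $\pi\sqrt{2t}$ of $\Phi(v)$. The Efron–Stein inequality, applied to each entry, gives

$$\begin{aligned}\mathbb E\|W-\mathbb EW\|^2&\le t(1-t)\sum_j\mathbb E\|W(T\cup j)-W(T\setminus j)\|^2\\&=t\,\mathbb E\sum_j\|W(T)-W(T\setminus j)\|^2\le t\Lambda^2.\end{aligned}$$

The last step is Part 2 for the game $v_T$. ∎

**Lemma A.2 (Reading off the prediction).** *For all $a,b\in\mathbb R^d$,*

$$\Big|\sum_ja_j-\sum_jb_j\Big|\le\sqrt{2k}\,\|a-b\|+\rho_k(a)+\rho_k(b).\tag{3}$$

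*Moreover, there is a $\sqrt{2k}$-Lipschitz function $\psi:\mathbb R^d\to[-1,1]$, determined by $k$ and $v_\emptyset$, with $|f(x)-\psi(\Phi(x))|\le R_k(x)$ for all $x$.*

*Proof.* Let $K$ contain the indices of the $k$ largest absolute entries of $a$ and those of $b$. Cauchy–Schwarz on $K$ and the triangle inequality outside $K$ give (3). As in McShane's Lipschitz extension, define

$$\Psi(a)=\inf_b\Big\{\sum_jb_j+\rho_k(b)+\sqrt{2k}\,\|a-b\|\Big\}.$$

Taking $b=a$ gives $\Psi(a)\le\sum_ja_j+\rho_k(a)$, and (3) gives $\Psi(a)\ge\sum_ja_j-\rho_k(a)$. The function $\Psi$ is a finite infimum value of $\sqrt{2k}$-Lipschitz functions, so it is $\sqrt{2k}$-Lipschitz. Let $\psi$ be $v_\emptyset+\Psi$, clipped to $[-1,1]$. ∎

**Lemma A.3 (Multiplying by a parity).** *Let $\mathcal X$ be finite and $h:\mathcal X\to[-1,1]$. Put $\sigma_h(y)=\sum_j\max|h(y)-h(y')|$, where the $j$-th maximum is over neighbors $y'$ in feature $j$. Add $k$ independent uniform signs $z$, and consider the model $\chi(z)h(y)$. Let $Y_p=(y^{(S)},Z^{(\bar S)})$, where $Z\sim P$ and $S$ contains each feature independently with probability $p$. Then*

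$$R_k(z,y)\le\int_0^1p^k\,\mathbb E\sigma_h(Y_p)\,dp\le\frac{\max\sigma_h}{k+1}.$$

*Each added feature $i$ satisfies $|k\Phi_i(z,y)-\chi(z)h(y)|\le\max\sigma_h/(k+1)$.*

*Proof.* Let $F$ be the multilinear extension for $h$ at $y$. A coalition of the new model has value zero unless it contains all added features. So an original feature $j$ has SHAP value $\chi(z)\int_0^1p^k\partial_jF(p)\,dp$, and an added feature has SHAP value $\chi(z)\int_0^1p^{k-1}F(p)\,dp$.

The derivative $\partial_jF(p)$ is an expected difference of $h$ at two points that differ at most in feature $j$, one of which is $Y_p$. Hence $\sum_j|\partial_jF(p)|\le\mathbb E\sigma_h(Y_p)$, which bounds the remainder. It also gives $|F(p)-h(y)|\le(1-p)\max\sigma_h$. The last claim follows from $k\int_0^1p^{k-1}(1-p)\,dp=1/(k+1)$. ∎

## B Proofs about decision trees

### B.1 Proof of Theorem 5.1

**Lemma B.1 (An explanation can react to only a few features).** *Let $P$ be $\alpha$-noisy. Fix $x$, and for each $j$ let $y_j$ differ from $x$ at most in feature $j$. Then*

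$$\sum_j\|\Phi^t(y_j)-\Phi^t(x)\|^2\le\frac4\alpha\ln^2\frac1t.$$

*Proof.* It suffices to prove, for $0<p<1$, that

$$\Big(\sum_j\|\nabla F_{y_j}(p)-\nabla F_x(p)\|^2\Big)^{1/2}\le\frac{2}{\sqrt\alpha\,(1-p)},\tag{4}$$

and to integrate over $[0,1-t]$. The left side is the norm of a matrix that is linear in $P$. So we may assume that $P=\bigotimes_jP_j$, with all values having probability at least $\alpha$.

Write $\delta_j$ and $\delta_j'$ for the point masses at $x^{(j)}$ and $y_j^{(j)}$. Let $Q_j=p\delta_j+(1-p)P_j$ and $Q=\bigotimes_jQ_j$. Define two functions of feature $j$ by

$$a_j=\frac{\delta_j-P_j}{Q_j},\qquad b_j=\frac{\delta'_j-\delta_j}{Q_j}.$$

Both have mean zero under $Q_j$. We have $-1/(1-p)\le a_j\le1/p$, and a centered variable in $[-u,w]$ has variance at most $uw$. Also, $Q_j\ge\alpha(1-p)$. Therefore

$$\mathbb E_Qa_j^2\le\frac1{p(1-p)},\qquad\mathbb E_Qb_j^2\le\frac2{\alpha(1-p)}.$$

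The derivative $\partial_iF_x(p)$ is the integral of $f$ against $(\delta_i-P_i)\otimes\bigotimes_{l\ne i}Q_l$. Passing from $x$ to $y_j$ replaces $\delta_j$ by $\delta_j'$. Hence

$$\partial_iF_{y_j}(p)-\partial_iF_x(p)=\begin{cases}\mathbb E_Q[f\,b_j],&i=j,\\ p\,\mathbb E_Q[f\,a_ib_j],&i\ne j.\end{cases}$$

Each of the three families $(b_j)_j$, $(a_ib_j)_{i<j}$ and $(a_ib_j)_{i>j}$ is orthogonal in $L^2(Q)$. Since $\mathbb E_Qf^2\le1$, Bessel's inequality bounds the sum of all squared entries by

$$\frac2{\alpha(1-p)}+2p^2\cdot\frac1{p(1-p)}\cdot\frac2{\alpha(1-p)}=\frac{2+2p}{\alpha(1-p)^2}.$$

This implies (4). ∎

We need two published results about Boolean functions on $\{0,1\}^n$. The degree of the multilinear representation is at most the square of the sensitivity (Huang, 2019). If flipping any one of $m$ disjoint sets of bits at some input changes the value, then $m$ is at most twice the square of the degree (Nisan and Szegedy, 1994). The next lemma carries the argument of Midrijanis (2004) over to general alphabets.

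**Lemma B.2 (From sensitivity to trees).** *A classifier $c$ on finite $\mathcal X$ with sensitivity at most $s$ is a GAM of order at most $s^2$ and a tree of depth at most $2s^6$.*

*Proof.* Fix $o\in\mathcal X$. Möbius inversion gives $c=\sum_Ac^A$, where

$$c^A(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}c(x^{(B)},o^{(\bar B)}).$$

The function $c^A$ depends only on $x^{(A)}$, and vanishes if $x^{(j)}=o^{(j)}$ for some $j\in A$. For fixed $x$, the numbers $c^A(x)$ are the coefficients of the Boolean function $B\mapsto c(x^{(B)},o^{(\bar B)})$, whose sensitivity is at most $s$. By Huang's theorem, $c^A=0$ for $|A|>s^2$.

If $c$ is not constant, choose an inclusion-maximal $A$ with $c^A\not\equiv0$. It is nonempty, and for all $x,y$,

$$\sum_{B\subseteq A}(-1)^{|A\setminus B|}c(y^{(B)},o^{(A\setminus B)},x^{(\bar A)})=c^A(y),$$

because the alternating sum annihilates every $c^{A'}$ with $A'\not\supseteq A$. So $c$ remains nonconstant however the features outside $A$ are fixed. Our tree reads the features in $A$ and continues with the restricted classifier, whose sensitivity is again at most $s$.

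Suppose that on input $x$ the tree reads the disjoint sets $A_1,\dots,A_m$. For each $l$, some change of $x$ inside $A_l$ flips the label. Let $y$ be obtained by making all these changes. The Boolean function $B\mapsto c(y^{(B)},x^{(\bar B)})$ has degree at most $s^2$, and its value at each $A_l$ differs from its value at $\emptyset$. Hence $m\le2s^4$, and the depth is at most $2s^6$. ∎

*Proof of Theorem 5.1.* For Part 1, fix $x$ and let $t=(\Delta/4\pi)^2$. Suppose that $n$ features have a neighbor $y_j$ of $x$ with the other label. By Lemma A.1, each of them satisfies

$$\|\Phi^t(y_j)-\Phi^t(x)\|\ge\Delta-2\pi\sqrt t=\Delta/2.$$

Lemma B.1 gives $n\Delta^2/4\le(16/\alpha)\ln^2(4\pi/\Delta)$. This is the claimed bound on the sensitivity, and Lemma B.2 gives the other conclusions.

For Part 2, let $x$ and $y$ have opposite labels. By conciseness and (3),

$$R_k(x)+R_k(y)+2\gamma\le|f(x)-f(y)|\le\sqrt{2k}\,\|\Phi(x)-\Phi(y)\|+R_k(x)+R_k(y).$$

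So $\|\Phi(x)-\Phi(y)\|\ge\gamma\sqrt{2/k}$. Apply Part 1, using $\gamma\le1$ and $4\pi/\sqrt2<9$. ∎

### B.2 Proof of Theorem 5.2

*Part 1.* We use $c$ as a potential in the sense of Hart and Mas-Colell (1989). Let $\mathbb E_j$ average out feature $j$, and put $u=\sum_j(c-\mathbb E_jc)$. Then $u_A=|A|c_A$, so by (1) the $j$-th SHAP value of $u$ is $c-\mathbb E_jc$.

The product $c\,(c-\mathbb E_jc)$ lies in $[0,2]$ and vanishes unless feature $j$ can flip the label. Hence $0\le cu\le2s$. So $f=(u+c/4)/(2s+1)$ takes values in $[-1,1]$ and has sign $c$.

Let $x,y$ be neighbors in feature $j$ with opposite labels. Since $\mathbb E_jc(x)=\mathbb E_jc(y)$, the $j$-th SHAP values of $u$ at these points differ by $2$. Those of $c/4$ differ by at most $1$. So those of $f$ differ by at least $1/(2s+1)$.

*Part 2.* Let $h=(1+c)/8$ and $f(z,y)=c(y)/2+\chi(z)h(y)$. This score has sign $c(y)$, and its first summand attributes nothing to the added features. Since $\sigma_h\le s/4$, Lemma A.3 shows that $k|\Phi_i|$ is within $1/16$ of $h(y)$ for each added feature $i$. So $k|\Phi_i|\ge3/16$ if $c(y)=1$, and $k|\Phi_i|\le1/16$ if $c(y)=-1$. Explanations of opposite decisions thus have distance at least $\sqrt k/(8k)=1/(16\sqrt s)$.

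*Part 3.* Since $\sigma_c\le2s$, Lemma A.3 gives $R_k\le2s/(4s+1)<1/2$. ∎

### B.3 Proof of Proposition 5.3

*Part 1.* Take the $\pm1$-valued OR of $d=\lfloor1/\alpha\rfloor$ independent Bernoulli($\alpha$) bits. Its sensitivity is $d$. The only neighbors with opposite labels are $0$ and the unit vectors $e_j$, and

$$\Phi_j(e_j)-\Phi_j(0)=2\int_0^1\big(1-\alpha(1-p)\big)^{d-1}dp\ge2(1-\alpha)^{d-1}\ge2/e.$$

*Part 2.* Let $b$ be the $\pm1$-valued tribes function, the OR of $2^w$ disjoint ANDs of $w$ bits. Take $f=\chi(z)b(y)$. Each bit can flip $b$ with probability at most $2^{1-w}$, so $\mathbb E\sigma_b\le4w$. For uniform $y$, the point $Y_p$ is uniform. Lemma A.3 gives $\mathbb ER_k\le4w/(k+1)$, and Markov's inequality gives $P(R_k>1/2)\le\delta$.

Now fix $z$ and a tree of depth $2^{w-3}$. Reveal a whole AND whenever the tree reads one of its bits. With probability at least $7/8$, no revealed AND is satisfied. Given such a history, all other ANDs fail with a probability between $1/4$ and $e^{-7/8}<1/2$. The tree therefore errs with probability at least $7/32$. ∎

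## C Proofs about arbitrary distributions

### C.1 Proof of Theorem 6.1

Let $t=\kappa\varepsilon^2/(k\ell^2)$. For a sufficiently small absolute constant $\kappa$, we have $\Lambda=O(\ell)$ and $\sqrt{2kt}\,(\Lambda+\sqrt2\pi)\le\varepsilon$. Let $T$ omit each feature independently with probability $t$. With $\psi$ from Lemma A.2, define

$$H_T(x)=\psi\big(\Phi^t(v(\cdot,x)_T)\big),\qquad G=\mathbb E_TH_T,\qquad G_j=\mathbb E_TH_{T\setminus j}.$$

The function $H_T$ is bounded by $1$ and depends only on $x^{(T)}$. In particular, $G_j$ does not use feature $j$.

*Part 1.* By Lemma A.1(3) and the Lipschitz property, $|G(x)-\psi(\Phi(x))|\le\varepsilon$. Lemma A.2 then gives $|f-G|\le R_k+\varepsilon$. By Jensen's inequality and Lemma A.1(2), applied to $v(\cdot,x)_T$,

$$\sum_j(G-G_j)^2\le\mathbb E_T\sum_j(H_T-H_{T\setminus j})^2\le2k\Lambda^2.$$

*Part 2.* Let $\nu$ be the product of the marginals of $P$, and take Hoeffding components and norms with respect to $\nu$. We have $G_A=\mathbb E_T[\mathbf 1_{A\subseteq T}(H_T)_A]$. Cauchy–Schwarz gives

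$$\|G_A\|_2^2\le(1-t)^{|A|}\,\mathbb E_T\|(H_T)_A\|_2^2.$$

Summing over $|A|>r$ shows that $g=\sum_{|A|\le r}G_A$ satisfies $\|G-g\|_2^2\le e^{-tr}$. So the set $B=\{|G-g|>\varepsilon\}$ has $\nu(B)\le\varepsilon^{-2}e^{-tr}$.

The data processing inequality for the indicator of $B$ gives $\mathrm{TC}(P)\ge P(B)\ln(1/\nu(B))-\ln2$. Hence $P(B)\le\delta$ as soon as

$$tr\ge\frac{\mathrm{TC}(P)+\ln2}{\delta}+2\ln\frac1\varepsilon.$$

Outside $B$, Part 1 gives $|f-g|\le R_k+2\varepsilon$. ∎

### C.2 Proof of Theorem 6.2

Put $m=\lfloor\eta k/2\rfloor\ge100$, $D=1+\lfloor\tau/\ln(2em)\rfloor$ and $n=mD$. Then $n=\Omega(\eta k(1+\tau)/\ln k)$. We show that order $n/5$ is not enough.

*The distribution.* Gilbert's greedy construction gives a code $C\subseteq\{\pm1\}^n$ with minimum Hamming distance at least $D$ and size

$$N\ge\frac{2^n}{\sum_{i<D}\binom ni}\ge2^n(2em)^{-(D-1)}\ge2^{0.9n}.$$

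Let $y$ be uniform on $C$ with probability $4/5$, and uniform on the cube otherwise. By convexity, its divergence from the uniform distribution is at most $\ln(2^n/N)\le\tau$. Add $k$ independent uniform signs $z$. The total correlation is at most $\tau$.

*The labels.* GAMs of order at most $n/5$ on the cube form a vector space of dimension $V\le2^{0.73n}$, so $V/N\le2^{-17}$. By the Sauer–Shelah lemma, they produce at most $(eN/V)^V\le2^{0.01N}$ sign patterns on $C$. At most $2^{0.82N}$ labelings lie within Hamming distance $N/4$ of each pattern. Hence some $\lambda:C\to\{\pm1\}$ differs from every pattern on more than $N/4$ codewords.

*The model.* The labeling $\lambda$ is $(2/D)$-Lipschitz in the Hamming distance. Extend it to the cube with the same constant, and clip it to $[-1,1]$ to obtain $h$. Then $\sigma_h\le2n/D\le\eta k$. By Lemma A.3, the model $f=\chi(z)h(y)$ has $R_k\le\eta$ everywhere.

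If $g$ has order at most $n/5$, so does $\chi(z)g(z,\cdot)$ for each fixed $z$. Its sign differs from $\lambda$ on more than a quarter of $C$, and at those points $|f-g|\ge1$. So $P(|f-g|\ge1)\ge1/5$.

*Continuous features.* Multiply each sign by an independent uniform magnitude in $[0,1]$, and let $f$ depend only on the signs. The distribution now has a positive density on $[-1,1]^{n+k}$. The SHAP values and the divergence from the uniform distribution are unchanged. Conditioning on the magnitudes turns a GAM into a GAM of at most the same order in the signs, so the lower bound carries over. ∎

## D Proof of Theorem 7.1

We use the following form of hypercontractivity (O'Donnell, 2014, Theorem 10.21). On independent features whose values have probability at least $\alpha$, a GAM $w$ of order $r$ satisfies $\|w\|_4^2\le H\|w\|_2^2$, where $H=(3/\sqrt\alpha)^r$.

The output will take values in $[-1,1]$, so we may assume $\mathbb ER_k\le2$. Let $I_j=\mathbb E|\Phi_j|$. By (1),

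$$\sum_jI_j\le\sqrt k\,\mathbb E\|\Phi\|+\mathbb ER_k\le M:=3\sqrt k.$$

Set

$$r=\lceil6k/\varepsilon^2\rceil,\qquad\theta=(2r^2HM)^{-2},\qquad N=\lceil6M/(\delta\theta)\rceil,\qquad V=(1+N/\alpha)^r.$$

We use two independent samples of size $n=\lceil\max\{24M/\theta^2,\,3rV\}/\delta\rceil$. The numbers $N$ and $m=2n$ satisfy the stated bounds.

*Selecting features.* Let $\hat I_j$ be the mean of $|\Phi_j|$ on the first sample. Let $J$ consist of the $\min\{N,d\}$ features with the largest $\hat I_j$.

At most $M/\theta$ features have $I_j\ge\theta$. Since $\operatorname{Var}|\Phi_j|\le2I_j$, Chebyshev's inequality shows that all of them have $\hat I_j\ge\theta/2$, except with probability $8M/(n\theta^2)\le\delta/3$. By Markov's inequality, $\sum_j\hat I_j\le3M/\delta$ except with probability $\delta/3$. In that case, at most $N$ features have $\hat I_j\ge\theta/2$. So with probability at least $1-2\delta/3$, every $j\notin J$ has $I_j<\theta$.

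*The discarded features.* Let $w_j$ be the sum of the Hoeffding components of $\Phi_j$ of order at most $r$. By Hölder's inequality, $\|w_j\|_2^2=\mathbb E[w_j\Phi_j]\le\|w_j\|_4\|\Phi_j\|_{4/3}$. Hypercontractivity and $|\Phi_j|\le2$ give

$$\|w_j\|_2^2\le H\|\Phi_j\|_{4/3}^2\le\sqrt2\,HI_j^{3/2}.$$

By (1), it follows that

$$\sum_{A\not\subseteq J,\ |A|\le r}\frac{\|f_A\|_2^2}{|A|}\le r\sum_{j\notin J}\|w_j\|_2^2\le\sqrt2\,rH\sqrt\theta\,M\le\frac1r.\tag{5}$$

*Fitting.* Let $h$ be the projection of $f$ onto the GAMs of order $r$ in the features $J$. This space has dimension at most $V$. Estimate the coefficients of $h$ in an orthonormal basis by their means on the second sample. Each estimate is unbiased with variance at most $1/n$. By Markov's inequality, the result $\hat h$ satisfies $\|h-\hat h\|_2^2\le3V/(\delta n)\le1/r$, except with probability $\delta/3$.

*Predicting.* Let $\hat\Phi$ be the SHAP vector of $\hat h$. We output $\hat f=\psi(\hat\Phi)$, which depends only on the features in $J$. The constant $v_\emptyset$ needed for $\psi$ is known from any one triple.

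Apply (1) to $f-\hat h$. The sets $A\subseteq J$ with $|A|\le r$ contribute at most $\|h-\hat h\|_2^2\le1/r$. The sets with $|A|>r$ contribute at most $1/r$, and the others are bounded by (5). So $\mathbb E\|\Phi-\hat\Phi\|^2\le3/r\le\varepsilon^2/(2k)$. Lemma A.2 now gives

$$\mathbb E|f-\hat f|\le\mathbb ER_k+\sqrt{2k}\;\mathbb E\|\Phi-\hat\Phi\|\le\mathbb ER_k+\varepsilon.\qquad∎$$
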